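# How close to the smallest compatible automaton can an efficient search get?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Coste and Fredouille described the spaces of deterministic (DFA), unambiguous (UFA) and nondeterministic (NFA) automata in which state-merging algorithms look for a small automaton compatible with given data. We ask what an efficient search of these spaces can guarantee on arbitrary data, and obtain three results.

1. Under the exponential time hypothesis, over a binary alphabet, the answer is the same in the three spaces. If the smallest compatible automaton has $k$ states, the best size that can be guaranteed in polynomial time is $2^{k^{\Theta(1)}}$.
2. Let the alphabet be part of the input, and fix $\varepsilon>0$. It is NP-hard, under randomized reductions, to distinguish samples of size $N$ compatible with a *three-state* DFA from samples on which every UFA with at most $N^{1/2-\varepsilon}$ states, and every DFA with at most $N^{1-\varepsilon}$ states, misclassifies at least a fraction $1/2-\varepsilon$ of the words.
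3. Unless NP = RP, no polynomial-time algorithm returning UFA, of whatever size, learns DFA from random examples under all distributions with an inverse-polynomial advantage over guessing.

The last two results are not proved for unrestricted NFA.

**Key-words:** Grammatical inference, smallest compatible automaton, unambiguous finite automata, Occam's razor, hardness of approximation, weak learning

## Introduction

Occam's razor recommends explaining a sample by the smallest automaton compatible with it. Such an automaton can be obtained by merging states of the maximal canonical automaton of the examples [DMV94]. Coste and Fredouille [CF03] studied this search space for DFA, UFA and NFA, and proposed UFA as a compromise: they can be much smaller than DFA, and their search space is still a lattice. Their conclusion points out that the value of this framework depends on our ability to search it. One might hope that nondeterminism helps here, since a larger space contains more small solutions.

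Finding the smallest compatible DFA is NP-hard [Gol78]. If it has $k$ states, finding a compatible NFA of size polynomial in $k$ is still NP-hard, and Pitt and Warmuth, who proved this, also reach the size $k^{(1-\varepsilon)\log\log k}$ for DFA over variable alphabets [PW93]. Chalermsook, Laekhanukit and Nanongkai [CLN14] consider binary samples of size $N$ having a compatible DFA with $N^{\varepsilon}$ states. They show that it is hard to get below $N^{1-\varepsilon}$ states with a DFA, and below $N^{1/2-\varepsilon}$ with an NFA. They deduce that DFA cannot be learned by DFA to arbitrary accuracy unless NP = RP, and leave the nondeterministic case open. Hardness for arbitrary representations is known under cryptographic or average-case assumptions [KV94, DLS14].

We use worst-case assumptions only. Section 2 shows that, under the exponential time hypothesis, the unavoidable loss is exponential in a power of $k$, in each of the three spaces (theorem 2). Section 3 concerns UFA and DFA. It lowers the size of the hidden automaton from $N^\varepsilon$ to three states when the alphabet may vary, and replaces compatibility by mere correlation with the labels (theorem 5). It then excludes weak learning by UFA, also over a binary alphabet, unless NP = RP (theorem 6). These bounds apply to every algorithm, and in particular to any combination of the merge, meet and join operators of [CF03].

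Several ingredients are borrowed. Section 2 relies on the two-query PCP theorem of Moshkovitz and Raz [MR10]. In section 3, the label is hidden in linear shares that are costly to read. This idea is close to Hirahara's use of secret sharing [Hir22], and to the reduction of Koch, Strassle and Tan from decoding to decision tree learning [KST24]. Combining arithmetic modulo 2 and modulo 3 on three states goes back to Barrington [Bar85]. Finally, we need a polynomial gap for sparse solutions of linear systems, stronger than the almost polynomial gap of [DKRS03]. The power-sum encoding used for this comes from our recollection of OpenAI's hardness proof for the closest vector problem [Ope26]. We claim no novelty for it, and appendix A proves in full the version that we use.

## 1 Definitions & Notations

As in [CF03], an automaton $A=\langle\Sigma,Q,I,\delta,F\rangle$ may have several initial states, and its size is its number of states. Automata are trimmed unless otherwise stated. A DFA has one initial state and a possibly partial transition function.

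**Definition 1 (Acceptance, UFA)** *An* acceptance *of a word $w$ is a path labelled $w$ from an initial state to a final state. Their set is denoted by $Acc_A(w)$. The* ambiguity degree *of $A$ is the supremum of $|Acc_A(w)|$ over all words. A* UFA *is an automaton of degree at most 1.*

Whether an automaton is a UFA can be tested in polynomial time [SH85].

**Definition 2 (Sample, compatibility)** *A* sample *$S$ consists of a nonempty finite multi-set of* examples *and a finite multi-set of* counter-examples, *with no word in common. Its* size *is $N=\sum_{w\in S}(|w|+1)$. An automaton is* compatible *with $S$ if it accepts the examples and rejects the counter-examples. For $\mathcal C\in\{\mathrm{DFA},\mathrm{UFA},\mathrm{NFA}\}$, the least size of a compatible automaton of class $\mathcal C$ is denoted by $\mathrm{opt}_{\mathcal C}(S)$.*

The prefix tree acceptor of the examples is compatible, so
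$$\mathrm{opt}_{\mathrm{NFA}}(S)\le \mathrm{opt}_{\mathrm{UFA}}(S)\le \mathrm{opt}_{\mathrm{DFA}}(S)\le N .$$
In a compatible automaton, choose one acceptance for each example and delete everything these acceptances do not use. The result belongs to the search space of [CF03, theorem 1]. Hence $\mathrm{opt}_{\mathcal C}$ is also the optimum in the search space of $\mathcal C$.

**Definition 3 (Layered DFA, marked word)** *A DFA over $\{0,1\}$ is* layered, *of length $\ell$ and width $d$, if its states form layers $0,\dots,\ell$ of at most $d$ states each, the initial state is in layer 0, the final states are in layer $\ell$, and transitions go from a layer to the next. The* marked *version of $w\in\{0,1\}^\ell$ is the word $(1,w_1)\cdots(\ell,w_\ell)$ over the alphabet $\Sigma_\ell=\{1,\dots,\ell\}\times\{0,1\}$.*

A layered DFA of width $d$ is simulated on marked words by a DFA with $d$ states, since each letter tells which layer is being read. Conversely, any automaton over $\{0,1\}$ can read marked words by ignoring the marks, with no change of size or ambiguity degree. Lower bounds for marked words therefore hold for binary words too.

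The *error* of an automaton under a distribution on labelled words is the probability that it misclassifies a word drawn from this distribution.

A *formula of size $n$* is a 3-CNF formula with at most $n$ variables and at most $n$ clauses. The exponential time hypothesis implies that satisfiability of such formulas cannot be decided in deterministic time $2^{o(n)}$ [IPZ01]. We only need to exclude time $2^{O(\sqrt n)}$.

## 2 Searching the NFA space

We construct samples which have a small compatible DFA when a formula is satisfiable, and only exponentially larger compatible NFA otherwise.

### 2.1 Constraint graphs

**Definition 4 (Constraint graph)** *A* constraint graph *with labels of length $d$ is a bipartite graph $(V,E)$ with a nonempty relation $R_{uv}\subseteq\{0,1\}^d\times\{0,1\}^d$ for each edge $(u,v)$. A labelling $(a_v)_{v\in V}$* satisfies *this edge if $(a_u,a_v)\in R_{uv}$.*

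We use the following consequence of the main theorem of [MR10], applied with error $1/r^2$. That theorem allows the error to depend on $n$.

**Theorem 1 (Moshkovitz and Raz)** *From a formula $\varphi$ of size $n$ and an integer $2\le r\le n$, one can construct, in deterministic time $n^{O(1)}2^{r^{O(1)}}$, a constraint graph with $n^{O(1)}$ vertices and edges and with labels of length $d=r^{O(1)}$, such that:*

1. *if $\varphi$ is satisfiable, some labelling satisfies all edges;*
2. *otherwise, every labelling satisfies at most a fraction $1/r^2$ of the edges.*

### 2.2 From constraints to samples

Fix the graph given by theorem 1. Let $\mathbb F$ be a field of cardinality $q=2^e$, with $r^2d<q\le 2r^2d$. We identify a label $a\in\{0,1\}^d$ with the polynomial over $\mathbb F$, of degree less than $d$, whose coefficients are its bits.

A *seed* is a polynomial over $\mathbb F$ of degree less than $r$. There are $q^r$ seeds. The *table* $\mathrm{tab}(s)$ of a seed $s$ lists its $q$ values in a fixed order, each written on $e$ bits. Distinct seeds have distinct tables.

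A *cell* is a pair $(v,i)\in V\times\mathbb F$. Given a seed $s$ and a family $t=(t_{v,i})$ of seeds indexed by the cells, we define
$$w(s,t)=\prod_{(v,i)}\mathrm{tab}(s)\,\mathrm{tab}(t_{v,i}),$$
the cells being taken in a fixed order. This binary word has length $\ell=2eq^2|V|=n^{O(1)}$. We say that a label $a$ *passes at $v$* in this word if
$$t_{v,i}(a(i))=s(a(i))\qquad\text{for all } i\in\mathbb F .$$

**Definition 5 (Sample of a constraint graph)** *The examples of $S$ are the words $w(s,t)$ in which all $t_{v,i}$ are equal to $s$. The counter-examples are the words $w(s,t)$ for which there is an edge $(u,v)$ such that:*

1. *$t_{v',i}=s$ whenever $v'\notin\{u,v\}$;*
2. *there is no $(a,a')\in R_{uv}$ with $a$ passing at $u$ and $a'$ passing at $v$.*

In an example every label passes at every vertex, so no example is a counter-example. There are $q^r$ examples and at most $|E|\,q^{r(2q+1)}$ candidate counter-examples. Each candidate is tested by going through $R_{uv}$. Hence $S$ is constructed in time $n^{O(1)}2^{r^{O(1)}}$.

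**Property 1 (Satisfiable formulas)** *If $\varphi$ is satisfiable, then $\mathrm{opt}_{\mathrm{DFA}}(S)\le q(\ell+1)=n^{O(1)}$.*

**Proof:** Let $(a_v)$ satisfy all edges. Consider the layered DFA which, in cell $(v,i)$, stores the entry of index $a_v(i)$ of the first table and checks that the second table has the same entry. Its width is at most $q$. It accepts $w(s,t)$ exactly when $a_v$ passes at $v$ for every $v$. It therefore accepts the examples. It rejects the counter-examples because $(a_u,a_v)\in R_{uv}$ for every edge. □

**Property 2 (Unsatisfiable formulas)** *If $\varphi$ is not satisfiable, every NFA compatible with $S$ has at least $(q^{r-1}/|V|)^{1/2}$ states.*

**Proof:** Let $A$ accept all examples and have $M$ states, with $M^2q|V|<q^r$. We show that $A$ accepts a counter-example.

*Step 1: replacing tables.* For each seed, fix an acceptance of the corresponding example. The *signature* of the seed in a cell is the pair of states of this acceptance just before and just after the second table of the cell. In a given cell, at most $M^2$ seeds have a signature shared by no other seed.

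There are $q|V|$ cells and more than $M^2q|V|$ seeds. We can thus choose a seed $s$ and, for every cell, a seed $t_{v,i}\ne s$ with the same signature as $s$ in that cell. In the example of $s$, replace the second table by $\mathrm{tab}(t_{v,i})$ in any set of cells. The corresponding pieces of acceptances fit together, so the resulting word is accepted.

*Step 2: few labels pass.* Let $L_v$ be the set of labels passing at $v$ in $w(s,t)$. Suppose that it contains $r$ distinct labels. Their pairwise differences have fewer than $r^2d<q$ roots in total. So there is an $i\in\mathbb F$ at which these labels take $r$ distinct values. All these values are roots of $t_{v,i}-s$, a nonzero polynomial of degree less than $r$. This is impossible, and hence $|L_v|<r$.

*Step 3: some edge is violated.* Suppose that $R_{uv}$ meets $L_u\times L_v$ for every edge. Choosing each $a_v$ independently and uniformly in $L_v$ then satisfies each edge with probability greater than $1/r^2$. This contradicts theorem 1. So $R_{uv}\cap(L_u\times L_v)=\emptyset$ for some edge. Replacing the tables in the cells of $u$ and $v$ only, we obtain an accepted counter-example. □

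### 2.3 Distance to the smallest compatible automaton

**Theorem 2 (Exponential loss)** *There is a constant $c>0$ such that, for each $\mathcal C\in\{\mathrm{DFA},\mathrm{UFA},\mathrm{NFA}\}$ and for samples over $\{0,1\}$, with $k=\mathrm{opt}_{\mathcal C}(S)$:*

1. *a compatible automaton of class $\mathcal C$ with $2^{O(k^2)}$ states can be found in polynomial time;*
2. *unless satisfiability of formulas of size $n$ can be decided in time $2^{O(\sqrt n)}$, no deterministic polynomial-time algorithm always returns a compatible automaton with $O(2^{k^c})$ states, even if it may return any NFA.*

**Proof:** *Point 1.* There are $E_j=2^{2j^2+2j}$ automata, trimmed or not, on the states $1,\dots,j$. For $j=1,2,\dots$, as long as $E_j\le N$, trim and test all of them. Return the first compatible one of class $\mathcal C$. If none is found, then $N<E_k$, and we return the prefix tree acceptor.

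*Point 2.* Take $r=\lfloor n^\eta\rfloor$, where the constant $0<\eta<1$ is small enough for the sample of definition 5 to be constructed in time $2^{O(\sqrt n)}$. By property 1, there is a constant $g$ such that $k\le n^g$ when $\varphi$ is satisfiable and $n$ is large. Put $c=\eta/(2g)$.

Run the supposed algorithm on $S$, which takes time $2^{O(\sqrt n)}$. If $\varphi$ is satisfiable, the result has $O(2^{n^{\eta/2}})$ states. Otherwise, by property 2, it has at least $2^{r/2}/n^{O(1)}$ states. For large $n$ these two ranges are disjoint, so the size of the result decides satisfiability. □

Under this assumption, no polynomial-time visit of the search space improves on the algorithm of point 1 by more than a polynomial in the exponent.

## 3 Searching the UFA and DFA spaces

Property 2 only forces a small automaton to make one mistake, and such an automaton could still be an excellent predictor. We now show that a small UFA can be forced to make mistakes on almost half of the words, while the target has width three. The reason is that acceptance in a UFA is a sum over paths, to which Fourier analysis applies.

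### 3.1 Sparse solutions of linear systems

**Definition 6 (Block system)** *A* block system *is a solvable linear system $Hx=b$ over $\mathbb F_3$, with $b\neq0$, whose set $D$ of coordinates is partitioned into blocks. The* weight *of a vector in a block is its number of nonzero coordinates in that block.*

**Theorem 3 (Sparse solutions)** *From a formula $\varphi$ of size $n$ and an integer $r\ge1$, one can construct, in time polynomial in $n$ and $r$, a block system with $|D|\ge n$ such that:*

1. *if $\varphi$ is satisfiable, some solution $x\in\{0,1\}^D$ has weight at most 1 in every block;*
2. *otherwise, every solution has weight greater than $r$ in some block.*

**Hint of the proof:** An assignment is encoded by a polynomial. Each block holds one of its values, and the equations constrain the power sums of these values. From a solution of small weight we recover an algebraic function, whose residues form a satisfying assignment. The complete proof is in appendix A.

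### 3.2 From linear systems to random words

Fix $r\ge16$ and the system given by theorem 3. Let $T=|D|+12$. The coordinatewise product of two vectors is denoted by $s\circ t$.

**Definition 7 (Round)** *Let $B$ be a block, $s\in\{+1,-1\}^B$ and $t\in\mathbb F_3^B$. The word $\sigma(s)$ has one bit per coordinate: 0 for $+1$ and 1 for $-1$. The word $\tau(t)$ has two bits per coordinate: 00, 01 and 11 for 0, 1 and 2. The word*
$$\sigma(s)\,\tau(t)\,\sigma(s)$$
*is a* round *on $B$. Its* value *is $s\circ t\in\mathbb F_3^B$.*

We consider words made of $T$ rounds on the first block, then $T$ rounds on the second block, and so on. They have length $\ell=4T|D|$. Such a word $w$ determines a vector $y(w)\in\mathbb F_3^D$, whose restriction to each block is the sum of the values of the rounds on that block.

Let $U$ be the distribution in which all vectors $s$ and $t$ of all rounds are independent and uniform. Under $U$, the vector $y(w)$ is uniform.

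**Definition 8 (Distribution of a block system)** *For $e\in\{0,1\}$, the distribution $P_e$ is obtained by drawing a vector $u$ uniformly subject to $\langle u,b\rangle=e$, and then drawing $w$ from $U$ conditioned on $y(w)=H^{\mathsf T}u$. The distribution $\mathcal D$ gives, with probability $1/2$ each, an example drawn from $P_0$ or a counter-example drawn from $P_1$.*

To draw $w$ given $y(w)$, choose everything at random except the last vector $t$ of each block, and solve for these vectors. Thus $\mathcal D$ is sampled in polynomial time. We allow uniform choices in $\mathbb F_3$, which coin flips simulate with exponentially small error.

For every solution $x$ and every $w$ in the support of $P_e$,
$$\langle x,y(w)\rangle=\langle Hx,u\rangle=\langle b,u\rangle=e. \tag{1}$$
Since the system is solvable, no word receives both labels.

**Property 3 (Three states suffice)** *If $\varphi$ is satisfiable, a layered DFA of width 3 has error 0 under $\mathcal D$.*

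**Proof:** Let $x$ be the solution given by point 1 of theorem 3. The state is an element $h\in\mathbb F_3$, initially 0. Only the bits belonging to a coordinate $i$ with $x_i=1$ can change it. Such a bit, when equal to 1, replaces $h$ by $-h$ if it lies in $\sigma(s)$, and by $h+1$ if it lies in $\tau(t)$.

A block contains at most one such coordinate $i$. A round on this block therefore sends $h$ to
$$s_i(s_ih+t_i)=h+s_it_i .$$
The last state is $\langle x,y(w)\rangle$. By (1), it suffices to accept when this state is 0. □

### 3.3 Counting acceptances

From now on, automata read the marked versions of the words.

**Definition 9 (Bounded automaton)** *An automaton, not necessarily trimmed, is $\kappa$-*bounded *if, for every word $w$ and all states $p,p'$, there are at most $\kappa$ paths labelled $w$ of each of the following kinds: from $p$ to $p'$, from the set of initial states to $p$, and from $p$ to the set of final states.*

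A trimmed automaton of ambiguity degree at most $k$ is $k$-bounded. Indeed, the paths of any one kind can all be completed by the same initial and final pieces, and they then become distinct acceptances of one word.

**Lemma 1** *Suppose that $\varphi$ is not satisfiable. Let $A$ be a $\kappa$-bounded automaton with $M$ states, where $\kappa\ge1$ and $\kappa M\le2^{r/8}$. Then*
$$\Big|\,\mathbb E_{P_0}|Acc_A(w)|-\mathbb E_{P_1}|Acc_A(w)|\,\Big|\le 2\cdot2^{-10r/8}.$$

**Proof:** Let $\omega$ be a primitive complex cube root of unity. For $c\in\mathbb F_3^D$, put
$$\Phi(c)=\mathbb E_U\big[\,|Acc_A(w)|\;\omega^{-\langle c,y(w)\rangle}\big].$$

*Step 1: only solutions contribute.* Since $y(w)$ is uniform under $U$, Fourier inversion gives
$$\mathbb E_U\big[\,|Acc_A(w)|\ \big|\ y(w)=y\,\big]=\sum_c\Phi(c)\,\omega^{\langle c,y\rangle}.$$
Therefore
$$\mathbb E_{P_e}|Acc_A(w)|=\sum_c\Phi(c)\ \mathbb E_{u:\langle u,b\rangle=e}\ \omega^{\langle Hc,u\rangle}.$$
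The inner expectation vanishes unless $Hc$ is a multiple of $b$. When $Hc=0$, it equals 1 for both values of $e$. The difference to be estimated is thus at most
$$2\sum_{c\,:\,Hc=\pm b}|\Phi(c)|. \tag{2}$$
Fix a vector $c$ in this sum. Either $c$ or $-c$ is a solution. By theorem 3, its restriction $c_B$ to some block $B$ has more than $r$ nonzero coordinates.

*Step 2: one round on $B$.* Fix one of the $T$ rounds on $B$. For states $p,p'$, let $n_{p,p'}(s,t)$ be the number of paths from $p$ to $p'$ reading this round. Define a matrix $R$ by
$$R(p,p')=\mathbb E_{s,t}\big[n_{p,p'}(s,t)\,\omega^{-\langle c_B\circ s,\,t\rangle}\big].$$
Classify the paths by their states just before and just after $\tau(t)$. This writes $n_{p,p'}(s,t)$ as a sum of $M^2$ products $f(s)g(t)$. Here $f$ counts pairs of paths reading the two copies of $\sigma(s)$, and $g$ counts paths reading $\tau(t)$. Hence $0\le f\le\kappa^2$ and $0\le g\le\kappa$.

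Write $\hat g(\gamma)=\mathbb E_t[g(t)\omega^{-\langle\gamma,t\rangle}]$. The vector $c_B\circ s$ is uniform on a set of more than $2^r$ values. By the Cauchy–Schwarz inequality and Parseval's identity, the contribution of one product to $R(p,p')$ has modulus at most
$$\kappa^2\,\mathbb E_s|\hat g(c_B\circ s)|\ \le\ \kappa^2\Big(2^{-r}\sum_\gamma|\hat g(\gamma)|^2\Big)^{1/2}\ \le\ \kappa^3\,2^{-r/2}.$$
Consequently, for every state $p$,
$$\sum_{p'}|R(p,p')|\le(\kappa M)^3\,2^{-r/2}\le2^{-r/8}. \tag{3}$$

*Step 3: all rounds.* Under $U$ the rounds are independent, and $\omega^{-\langle c,y(w)\rangle}$ is a product of one factor per round. Classifying acceptances by their states at the ends of the rounds on $B$, we obtain
$$\Phi(c)=\alpha^{\mathsf T}R_1\cdots R_T\,\beta ,$$
where each $R_j$ satisfies (3).

The entry $\alpha(p)$ concerns the part of the word before the rounds on $B$. It is the expectation of the number of paths from the initial states to $p$, multiplied by a factor of modulus 1. So $|\alpha(p)|\le\kappa$, and symmetrically $|\beta(p)|\le\kappa$. It follows that
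$$|\Phi(c)|\le\kappa^2M\,2^{-rT/8}\le2^{-r(T-2)/8}=2^{-r(|D|+10)/8}.$$
The sum (2) has at most $3^{|D|}$ terms, and $3^{|D|}\le2^{r|D|/8}$ since $r\ge16$. The lemma follows. □

**Theorem 4 (Hard distributions)** *From a formula $\varphi$ of size $n$ and an integer $r\ge16$, one can sample, in time polynomial in $n$ and $r$, a distribution $\mathcal D$ on labelled binary words of a common length $\ell\ge n$, in which no word has both labels, and such that:*

1. *if $\varphi$ is satisfiable, a layered DFA of width 3 has error 0, and so has a three-state DFA on the marked words;*
2. *otherwise, every UFA with at most $2^{r/8}$ states has error at least $1/2-2^{-r}$, on marked or unmarked words.*

*More generally, point 2 holds for automata with $M$ states and ambiguity degree at most $k$ whenever $(kM)^k\le2^{r/8}$.*

**Proof:** Point 1 is property 3. For point 2, let $A$ be such an automaton on marked words. On the integers $0\le z\le k$, the indicator of $z\ne0$ is the polynomial
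$$1-\prod_{i=1}^k\Big(1-\frac zi\Big)=\sum_{j=1}^k\gamma_jz^j,\qquad\text{with}\quad\sum_j|\gamma_j|=\prod_{i=1}^k\Big(1+\frac1i\Big)-1=k .$$
The product of $j$ copies of $A$ has $M^j$ states, is $k^j$-bounded, and has $|Acc_A(w)|^j$ acceptances of $w$. Lemma 1 applies to it for each $j\le k$.

The probabilities that $A$ accepts under $P_0$ and under $P_1$ thus differ by at most $2k\,2^{-10r/8}$. This is at most $2^{-r}$, because $k\le2^{r/8}$ and $r\ge16$. The error of $A$ differs from $1/2$ by at most half of this amount. □

### 3.4 From distributions to inference

We first return to inference from a given sample.

**Theorem 5 (Three states cannot be approached)** *Fix $0<\varepsilon<1/2$. There is a randomized polynomial-time algorithm which transforms a formula $\varphi$ into a sample $S$ of size $N$, over an alphabet depending on $\varphi$, such that:*

1. *if $\varphi$ is satisfiable, a three-state DFA is compatible with $S$;*
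2. *otherwise, with probability at least $2/3$, every DFA with at most $N^{1-\varepsilon}$ states and every UFA with at most $N^{1/2-\varepsilon}$ states misclassifies at least a fraction $1/2-\varepsilon$ of the words of $S$.*

**Proof:** We may assume that $n$ is large. Apply theorem 4 with $r=n$, and fix an integer $C$ with $(C+1)\varepsilon\ge3$. Let $S$ consist of $m=\ell^C$ independent marked words drawn from $\mathcal D$. Point 1 is immediate.

Suppose that $\varphi$ is not satisfiable. We have $N=m(\ell+1)\le2\ell^{C+1}$, and so $N^{1-\varepsilon}\le2\ell^{C-2}$. This is less than $2^{n/8}$ for large $n$. By theorem 4, each automaton considered in point 2 has error at least $1/2-\varepsilon/2$ under $\mathcal D$. By Hoeffding's inequality, it misclassifies less than a fraction $1/2-\varepsilon$ of $S$ with probability at most $\exp(-\varepsilon^2m/2)$.

The alphabet has $2\ell$ letters. Up to isomorphism, there are at most $(M+1)^{2\ell M}2^M$ DFA, and at most $2^{2\ell M^2+2M}$ UFA, with at most $M$ states. We have $M\le2\ell^{C-2}$ in the first case and $M^2\le2\ell^{C-2}$ in the second. Both counts are therefore $2^{o(m)}$, and a union bound completes the proof. □

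We now drop the bound on the size of the returned automaton and ask only that it predict. A *learner* receives the alphabet and a number $s$ bounding the size of the alphabet, the length of the words and the size of a target DFA. It may draw independent words from an unknown distribution, labelled by the target. It has *advantage* $\gamma(s)$ if, for every target and every distribution, it returns with probability at least $2/3$ an automaton of error at most $1/2-\gamma(s)$.

**Theorem 6 (No weak learning with UFA)** *Take as targets either the three-state DFA over arbitrary alphabets, or the layered DFA of width 3 over $\{0,1\}$. Consider learners which return UFA.*

1. *Unless NP = RP, no such learner has running time $s^{O(1)}$ and advantage $s^{-O(1)}$.*
2. *There is a constant $c>0$ such that a learner with running time $O(2^{s^c})$ and advantage $\Omega(2^{-s^c})$ would decide satisfiability of formulas of size $n$ in randomized time $2^{O(\sqrt n)}$.*

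**Proof:** Apply theorem 4 with $r=n$ and put $s=3(\ell+1)$. There is a constant $g$ with $s\le n^g$ for large $n$. We take $c=1/(2g)$.

Run the learner on $\mathcal D$, with marked words for the first class of targets, and stop it at its time bound. If it has not returned a UFA, answer "unsatisfiable". Otherwise estimate the error of this UFA within $\gamma/4$, with confidence $0.99$, using $O(\gamma^{-2})$ new words. Answer "satisfiable" exactly when the estimate is at most $1/2-\gamma/2$.

If $\varphi$ is satisfiable, the words are labelled by an admissible target, and the answer is correct with probability at least $0.65$. Suppose that it is not. The size of the returned UFA is bounded by the running time, hence by $2^{n/8}$ for large $n$, in both points. Its error is then at least $1/2-2^{-n}>1/2-\gamma/4$, and the answer is correct with probability at least $0.99$.

In point 2 this procedure takes time $2^{O(\sqrt n)}$. In point 1 it takes polynomial time, so NP ⊆ BPP. By self-reducibility of satisfiability, this implies NP = RP. □

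For every fixed $k$, ambiguity degree at most $k$ can be tested in polynomial time [SH85]. By the last statement of theorem 4, theorem 6 therefore also holds for learners returning automata of degree at most $k$.

## Conclusion

Enlarging the search space from DFA to UFA or NFA does not make Occam's razor approximable. Under the exponential time hypothesis, polynomial time costs an exponential in each of the three spaces. In the UFA space the difficulty is already present for weak prediction, with targets of width three.

These are worst-case statements. They do not contradict the success of state-merging on samples containing a characteristic set [OG92]. They show that some assumption on the data is needed, whatever operators are used to visit the lattice.

Two questions remain. The constants $c$ of theorems 2 and 6 are small, and we have not determined their best values. Also, our proof of theorem 6 needs a bound on ambiguity. It answers the question of [CLN14] on learning with nondeterministic automata when their ambiguity degree is bounded by a constant, but not for unrestricted NFA.

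## A Theorem 3: sparse solutions

### A.1 The system

Put $J=nr^2+8r$. Let $\mathbb F$ be the field whose cardinality $q$ is the least power of 3 greater than $n(r^2+J)$. Choose distinct elements $a_1,\dots,a_n\in\mathbb F$, one for each variable. Let $K=\mathbb F(X)$.

A *type* $\theta$ is either the symbol 0 or a pair $(C,\beta)$, where $C$ is a clause and $\beta$ is an assignment of the variables of $C$ satisfying it. A clause gives at most seven types. The unknowns are $x_{\theta,\xi,\eta}\in\mathbb F_3$, for each type $\theta$ and all $\xi,\eta\in\mathbb F$. There is one block for each pair $(\theta,\xi)$.

For $0\le j\le J$, let $\mu_{\theta,j}\in\mathbb F[X]$ be the polynomial of degree less than $q$ such that
$$\mu_{\theta,j}(\xi)=\sum_{\eta\in\mathbb F}x_{\theta,\xi,\eta}\,\eta^j\qquad\text{for all }\xi\in\mathbb F, \tag{4}$$
with $0^0=1$. Let $\Lambda_\theta$ be the $K$-linear form, on polynomials of $K[Y]$ of degree at most $J$, defined by $\Lambda_\theta(Y^j)=\mu_{\theta,j}$. We impose the following conditions, for all $0\le j\le J$:

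- **(a)** $\deg\mu_{\theta,j}\le nj$ for every type $\theta$;
- **(b)** $\mu_{0,0}=1$, and $\mu_{0,j}=\sum_\beta\mu_{(C,\beta),j}$ for every clause $C$;
- **(c)** $(X-a_i)^j$ divides $\Lambda_{(C,\beta)}\big((Y-\beta_i)^j\big)$, for every type $(C,\beta)$ and every variable $i$ of $C$.

The coefficients of $\mu_{\theta,j}$ depend $\mathbb F_3$-linearly on $x$. Expanded in a basis of $\mathbb F$ over $\mathbb F_3$, these conditions form a system $Hx=b$, computable in polynomial time. We have $b\ne0$, because $x=0$ violates (b).

Suppose that an assignment $\alpha$ satisfies $\varphi$. Let $W\in\mathbb F[X]$ have degree less than $n$, with $W(a_i)=\alpha_i$ for all $i$. Set $x_{\theta,\xi,W(\xi)}=1$ for all $\xi$ when $\theta=0$ or $\theta=(C,\alpha|_C)$, and set all other unknowns to 0. For these types $\Lambda_\theta(f)=f(W)$, and for the others $\Lambda_\theta=0$. Conditions (a), (b) and (c) hold, which proves point 1.

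If Gaussian elimination finds the system unsolvable, then $\varphi$ is unsatisfiable. We then replace the system by the one setting every unknown to 1, which satisfies point 2 since $q>r$.

It remains to consider a solution $x$ of (a), (b) and (c) with weight at most $r$ in every block, and to deduce that $\varphi$ is satisfiable.

### A.2 Power sums satisfy a short recurrence

Let $\rho_\theta\le r$ be the largest weight of $x$ in a block of type $\theta$.

**Lemma 2** *For each type $\theta$ there is a monic polynomial $G_\theta\in K[Y]$ of degree $\rho_\theta$ such that:*

1. *the bilinear form $(f,g)\mapsto\Lambda_\theta(fg)$ is nondegenerate on polynomials of degree less than $\rho_\theta$;*
2. *$\Lambda_\theta$ vanishes on the multiples of $G_\theta$ of degree at most $J$.*

**Proof:** We omit the index $\theta$. If $\rho=0$, then $\Lambda=0$ and we take $G=1$.

Otherwise, let $\Gamma=(\mu_{k+l})_{0\le k,l<\rho}$. Take a point $\xi$ whose block has weight $\rho$. By (4), $\Gamma(\xi)$ is the product of an invertible Vandermonde matrix, an invertible diagonal matrix, and the transpose of the first matrix. Hence $\det\Gamma\ne0$, which is point 1. There is consequently a monic $G$ of degree $\rho$ with $\Lambda(Y^kG)=0$ for $0\le k<\rho$.

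For $0\le j\le J-\rho$, consider the square matrix $(\mu_{k+l})$ with rows $k=0,\dots,\rho-1,j$ and columns $l=0,\dots,\rho$. Combining its columns with the coefficients of $G$ shows that its determinant is $\det\Gamma\cdot\Lambda(Y^jG)$.

By (4), at every $\xi\in\mathbb F$ this matrix is a sum of at most $\rho$ matrices of rank one. Its determinant therefore vanishes on all of $\mathbb F$. By (a), this determinant has degree at most $n(\rho^2+j)<q$. It is thus the zero polynomial, and $\Lambda(Y^jG)=0$. □

### A.3 Roots remember the local assignments

For each variable $i$, fix a valuation $v_i$ on an algebraic closure $\overline K$ of $K$, extending the order of vanishing at $a_i$. Recall that a root of a monic polynomial with coefficients in $\mathbb F[X]$ has nonnegative valuation.

**Lemma 3** *Let $W\in\overline K$ be a root of $G_{(C,\beta)}$, and let $i$ be a variable of $C$. Then $v_i(W-\beta_i)>0$.*

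**Proof:** We omit the index $(C,\beta)$. Put
$$Z=\frac{Y-\beta_i}{X-a_i},\qquad z=\frac{W-\beta_i}{X-a_i},\qquad t=nr^2 .$$
By (a) and (c), for $j\le J$ the element $\nu_j=\Lambda(Z^j)$ is a polynomial in $X$ of degree at most $nj$. Since $t+2\rho-2\le J$, we can define
$$\Gamma_0=(\nu_{k+l})_{0\le k,l<\rho},\qquad\Gamma_t=(\nu_{t+k+l})_{0\le k,l<\rho}.$$
The polynomials $1,Z,\dots,Z^{\rho-1}$ form a basis of the polynomials of degree less than $\rho$. By point 1 of lemma 2, $\Delta=\det\Gamma_0$ is a nonzero polynomial. Moreover,
$$v_i(\Delta)\le\deg\Delta\le n\rho(\rho-1)<t .$$

Let $L$ be the matrix, in this basis, of multiplication by $Z^t$ in $K[Y]/(G)$. By point 2 of lemma 2, reducing $Z^{t+l}$ modulo $G$ does not change $\Lambda(Z^kZ^{t+l})$. Hence $\Gamma_t=\Gamma_0L$, and the matrix $\Delta L$ has entries in $\mathbb F[X]$.

Evaluation at $W$ is a nonzero linear form on $\overline K[Y]/(G)$, and it shows that $z^t$ is an eigenvalue of $L$. Thus $\Delta z^t$ is a root of the characteristic polynomial of $\Delta L$, which is monic with coefficients in $\mathbb F[X]$. It follows that
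$$v_i(\Delta)+t\,v_i(z)\ge0 .$$
So $v_i(z)>-1$, and $v_i(W-\beta_i)=v_i(z)+1>0$. □

### A.4 Extracting a satisfying assignment

Since $\mu_{0,0}=1$, we have $\rho_0\ge1$. Fix a root $W\in\overline K$ of $G_0$. Define $\alpha_i=1$ if $v_i(W-1)>0$, and $\alpha_i=0$ otherwise.

Let $C$ be a clause, and let $\Pi=\prod_\beta G_{(C,\beta)}$. For $k<\rho_0$, the polynomial $Y^k\Pi$ has degree at most $8r\le J$. Condition (b) and lemma 2 give
$$\Lambda_0(Y^k\Pi)=\sum_\beta\Lambda_{(C,\beta)}(Y^k\Pi)=0 .$$
Let $\Pi'$ be the remainder of $\Pi$ modulo $G_0$. By point 2 of lemma 2, $\Lambda_0(Y^k\Pi')=0$ for all $k<\rho_0$. By point 1, $\Pi'=0$. Therefore $W$ is a root of $G_{(C,\beta)}$ for some $\beta$.

Apply lemma 3 to each variable $i$ of $C$. If $\beta_i=1$, it gives $\alpha_i=1$. If $\beta_i=0$, it gives $v_i(W)>0$, so that $v_i(W-1)=0$ and $\alpha_i=0$. Thus $\alpha$ extends $\beta$ and satisfies $C$. The assignment $\alpha$ does not depend on $C$, so it satisfies $\varphi$. This proves theorem 3. □

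## References

[Bar85] Barrington (D. A.). – *Width-3 permutation branching programs.* Technical memorandum, MIT Laboratory for Computer Science, 1985.

[CF03] Coste (F.) and Fredouille (D.). – *What is the search space for the inference of non deterministic, unambiguous and deterministic automata?* INRIA research report 4907, 2003.

[CLN14] Chalermsook (P.), Laekhanukit (B.) and Nanongkai (D.). – Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs. *FOCS*, 2014. arXiv:1408.0828.

[DKRS03] Dinur (I.), Kindler (G.), Raz (R.) and Safra (S.). – Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, vol. 23, 2003.

[DLS14] Daniely (A.), Linial (N.) and Shalev-Shwartz (S.). – From average case complexity to improper learning complexity. *STOC*, 2014. arXiv:1311.2272.

[DMV94] Dupont (P.), Miclet (L.) and Vidal (E.). – What is the search space of the regular inference? *ICGI*, 1994.

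[Gol78] Gold (E. M.). – Complexity of automaton identification from given data. *Information and Control*, vol. 37, 1978.

[Hir22] Hirahara (S.). – NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

[IPZ01] Impagliazzo (R.), Paturi (R.) and Zane (F.). – Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, vol. 63, 2001.

[KST24] Koch (C.), Strassle (C.) and Tan (L.-Y.). – Fast decision tree learning solves hard coding-theoretic problems. *FOCS*, 2024.

[KV94] Kearns (M.) and Valiant (L.). – Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, vol. 41, 1994.

[MR10] Moshkovitz (D.) and Raz (R.). – Two-query PCP with subconstant error. *Journal of the ACM*, vol. 57, 2010.

[OG92] Oncina (J.) and García (P.). – Inferring regular languages in polynomial update time. *Pattern Recognition and Image Analysis*, 1992.

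[Ope26] OpenAI. – Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory for attribution; no proof above depends on it.

[PW93] Pitt (L.) and Warmuth (M.). – The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, vol. 40, 1993.

[SH85] Stearns (R.) and Hunt (H.). – On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM Journal on Computing*, vol. 14, 1985.
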